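# Pseudo regression with many exercise dates: the critical sample size and a spurious interest rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pseudo regression variant of the Tsitsiklis–van Roy algorithm, due to Bayer, Redmann and Schoenmakers, in which one design of $M$ points serves all $J$ exercise dates. Consider Brownian motion on the $d$-torus and a trigonometric basis of size $K$ whose degree tends to infinity without exceeding $\sqrt J$. We show that the critical sample size is of order $J^2\log K$ for $d=2$ and $J^2K^{1-2/d}$ for $d\ge3$. At this size the algorithm converges to the value of a different stopping problem, in which rewards earn interest at a rate inversely proportional to the sampling density. Least squares on the same design, with fresh increments at each date, finds the correct value with $O(K^{1+2/d}\log K)$ samples per date. For general chains with bounded rewards, truncated estimates and an invariant sampling measure, the worst-case sampling error has exact order $\min(1,J\sqrt{K/M})$.

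## 1. Introduction

Regression Monte Carlo methods [15, 19] solve an optimal stopping problem by estimating one conditional expectation per exercise date. Their convergence for a fixed number $J$ of dates has been studied in depth; see [9, 11, 21], and [8] for recent bounds on error propagation. For American options, however, $J$ must grow together with the number $K$ of basis functions and the number $M$ of samples.

Let $\psi$ be a vector of basis functions, and let $(U^m,Y^m)$ be i.i.d. with $U^m\sim\mu$. Least squares approximates $\mathbb E[Y\,|\,U]$ with the coefficients
$$\widehat{\mathcal G}^{-1}\frac1M\sum_{m=1}^M\psi(U^m)Y^m,\qquad \widehat{\mathcal G}=\frac1M\sum_{m=1}^M\psi(U^m)\psi(U^m)^\top .$$
Bayer, Redmann and Schoenmakers [4] choose $\mu$ so that $\mathcal G=\mathbb E\widehat{\mathcal G}$ is known, and use $\mathcal G$ in place of $\widehat{\mathcal G}$. They call the method *pseudo regression*; the estimator is also known as quasi-regression [2, 12]. In a single step it has an error bound comparable to that of least squares, and it is cheaper.

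For the Tsitsiklis–van Roy recursion, [4, Theorem 4.7] gives an error bound that is exponential in $J$ and requires independent samples at different dates. Algorithm 1 of [4], on the other hand, keeps the same points $U^m$ throughout. We ask how far the bound can be improved for that algorithm.

The obstruction is that pseudo regression does not reproduce functions in the span of the basis. It multiplies their coefficients by $\mathcal G^{-1}\widehat{\mathcal G}$, and a fixed design applies this same random matrix $J$ times. Our results measure the effect.

- For truncated estimates and an invariant sampling measure, the exponential factor can be replaced by $J$, however the samples are reused. This is optimal in the worst case (Theorem 3.1 and Proposition 3.2).
- For Brownian motion $W$ on the torus of dimension $d\ge2$, with trigonometric bases of growing degree at most $\sqrt J$, there is an explicit critical size $\Gamma$. If $\Gamma/M\to\kappa<\infty$ and $\rho$ is the sampling density, the algorithm converges to
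$$\sup_\tau\mathbb E\Big[\exp\Big(\kappa\int_0^\tau\frac{ds}{\rho(W_s)}\Big)f(\tau,W_\tau)\Big]$$
(Theorem 4.2). This gives the sample complexity with its exact constant (Corollary 4.4).
- In the same model, with $d\ge3$, uniform sampling, fresh increments and no truncation, all sample sizes $K\le M\ll\Gamma$ fail as well (Theorem 4.5).
- With fresh increments, least squares on the same design needs a sample size that depends only on $K$ (Theorem 4.6). The cost comparison between the two methods can therefore reverse (Proposition 5.1).

The idea that a large, rapidly oscillating random potential leaves a deterministic trace comes from homogenization. Bal [3] proved it, for short times, for linear parabolic equations with Gaussian potentials, including the logarithm in dimension two; see also Gu and Bal [13]. Correctors for obstacle problems appear in [5, 6]. Here the potential is an empirical measure, the recursion is nonlinear, and the projection does not preserve positivity, so neither a Feynman–Kac formula nor a comparison principle is available. We use an energy argument, in which the obstacle is treated in the spirit of Falk [10].

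Sample sizes quadratic in the horizon also occur as minimax lower bounds in offline reinforcement learning [20]. The bounds below have a different origin, since least squares escapes them.

### Outline of the paper

Section 2 recalls the algorithm. Section 3 treats general chains, and Section 4 the Brownian model. Computational costs are compared in Section 5, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Recap of optimal stopping and pseudo regression

### 2.1. Optimal stopping in discrete time

Let $X_0,\dots,X_J$ be a Markov chain with $P_jw(x)=\mathbb E[w(X_j)\,|\,X_{j-1}=x]$, and let the rewards $f_j\ge0$ be bounded. The value and continuation functions satisfy
$$v_J=f_J,\qquad c_{j-1}=P_jv_j,\qquad v_{j-1}=\max(f_{j-1},c_{j-1}).$$
We write $\nu(w)=\int w\,d\nu$ and $(a\otimes w)(x,y)=a(x)w(y)$.

### 2.2. Pseudo regression variant of Tsitsiklis–van Roy

Fix probability measures $\mu_0,\dots,\mu_{J-1}$. Let $V$ be spanned by $K$ functions that are linearly independent in each $L^2(\mu_j)$. The $j$-th *batch* consists of $M$ i.i.d. pairs $(U^m_j,X^m_j)$, where $U_j^m\sim\mu_{j-1}$ and $X_j^m$ is one step of the chain from $U_j^m$. Denote the law of a pair by $Q_j$ and the empirical measure of the batch by $\widehat Q_j$.

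Starting from $\bar v_J=f_J$, the algorithm determines $\hat c_{j-1}\in V$ by
$$\mu_{j-1}(a\,\hat c_{j-1})=\widehat Q_j(a\otimes\bar v_j)\qquad\text{for all }a\in V.\tag{2.1}$$
It truncates $\hat c_{j-1}$ to $[0,D]$, where $D\ge\max_j\|f_j\|_\infty$, calls the result $\bar c_{j-1}$, and sets $\bar v_{j-1}=\max(f_{j-1},\bar c_{j-1})$. By $D=\infty$ we mean $\bar c_j=\hat c_j$. In either case, for $j<J$,
$$\bar v_j(x)\text{ is the point of }[f_j(x),D]\text{ nearest to }\hat c_j(x).\tag{2.2}$$
Replacing $\widehat Q_j$ by $Q_j$ gives the deterministic iterates $\hat c_j^K$ and $\bar c_j^K$.

The design is *fixed* if $\mu_j=\mu$ and $U_j^m=U^m$ for all $j$. Its empirical measure is then denoted by $\hat\mu$. Algorithm 1 of [4] has a fixed design and $D=\infty$. *Least squares on the same design* is obtained by putting $\hat\mu$ in place of $\mu$ on the left of (2.1).

## 3. Accuracy analysis for general chains

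**Theorem 3.1** (Accuracy under arbitrary reuse). *Let $D<\infty$ and $\mu_{j-1}P_j\le\mathcal R_+\mu_j$ for $1\le j<J$. Whatever the dependence between the batches,*
$$\|\bar c_j-\bar c^K_j\|_{L^2(\mu_j\otimes\mathbb P)}\le9D\sqrt{\frac KM}\;\sum_{l=j}^{J-1}\mathcal R_+^{(l-j)/2},$$
$$\|\bar c^K_j-c_j\|^2_{L^2(\mu_j)}\le\sum_{l=j}^{J-1}\mathcal R_+^{\,l-j}\inf_{a\in V}\|c_l-a\|^2_{L^2(\mu_l)}.$$

In [4, Theorem 4.7] the growth per date is $(\eta+1)\mathcal R_+^{1/2}$ for a constant $\eta>0$. Theorem 3.1 removes both the factor $\eta+1$ and the independence assumption, without a logarithm or any further condition on the basis. For $\mathcal R_+=1$ the sampling error is at most $9D\min(1,J\sqrt{K/M})$, and this order is attained.

**Proposition 3.2.** *There is an absolute constant $c>0$ with the following property. For all $J,M\ge1$, $K\ge2$ and $D<\infty$, there is a problem with invariant $\mu$ and $\bar c_j^K=c_j$ for which the fixed design gives*
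$$\|\bar c_0-c_0\|_{L^2(\mu\otimes\mathbb P)}\ge cD\min\big(1,J\sqrt{K/M}\big).$$

Both proofs are in Appendix A.1. The chain in the second proof does not move, and one might hope that diffusion averages the error out. We show next that diffusion lowers the power of $K$ but leaves the power of $J$ unchanged.

## 4. Accuracy analysis in a Brownian model

### 4.1. The framework

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. We normalize $dx$ to have mass one and write $\|\cdot\|$ for the norm of $L^2(dx)$.

**Assumption 4.1.** The dimension $d\ge2$ and the functions $f,\rho$ below are fixed.

1. $X_j=W_{j/J}$ for a standard Brownian motion $W$ on $\mathbb T^d$, and $f_j=f(j/J,\cdot)$ with $f\ge0$ continuous on $[0,1]\times\mathbb T^d$.
2. The design is fixed, and $\mu=\rho\,dx$ with $\rho$ smooth and positive.
3. $V$ consists of the real trigonometric polynomials with frequencies $|k|\le L$, so that $K\asymp L^d$.
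4. Limits are taken along sequences $(J,L,M)$ with $L\to\infty$ and $L^2\le J$.

Thus $X_j^m=U^m+J^{-1/2}Z_j^m$, where for each $j$ the $Z_j^m$ are i.i.d. standard normal and independent of the design. The increments are *fresh* if the whole array $(Z_j^m)$ is i.i.d. and independent of the design, as in Algorithm 1 of [4]. Unless stated otherwise, any dependence across dates is allowed, including the complete reuse proposed in [4, Section 5.1].

Define
$$\Gamma=J\sum_{0<|k|\le L}\frac1{e^{|k|^2/(2J)}-1}.$$
Then $\Gamma\sim2\pi J^2\log K$ for $d=2$, and $\Gamma\asymp J^2K^{1-2/d}$ for $d\ge3$. For $\kappa\ge0$ put
$$v^\kappa(t,x)=\sup_{\tau\le1-t}\mathbb E_x\Big[\exp\Big(\kappa\int_0^\tau\frac{ds}{\rho(W_s)}\Big)f(t+\tau,W_\tau)\Big],$$
where $\tau$ runs over stopping times. This function is continuous. The true American value is $v^0$, and $\max_j\|c_j-v^0(j/J,\cdot)\|_\infty\to0$.

### 4.2. The limit at the critical sample size

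**Theorem 4.2** (Limit of pseudo regression). *Under Assumption 4.1, let $\Gamma/M\to\kappa\in[0,\infty)$, and fix $D$ with $\|f\|_\infty e^{\kappa/\min\rho}<D\le\infty$. Then*
$$\max_{0\le j<J}\|\hat c_j-v^\kappa(j/J,\cdot)\|\longrightarrow0\qquad\text{in probability.}$$

The proof occupies Appendices A.2–A.4. The same conclusion follows for $\bar c_j$, and it holds in mean square when $D<\infty$. Since the limit is deterministic, independent runs at the same sample size asymptotically agree with each other and do not reveal the error.

**Example 4.3.** Let $\rho\equiv1$ and $f(t,x)=e^{-rt}f(0,x)$. Then $v^\kappa(0,\cdot)$ is the American value with discount rate $r-\kappa$ in place of $r$. For $f\equiv1$, the true continuation functions equal $1$ and lie in $V$, but $\hat c_0$ converges to $e^\kappa$.

Let $M_\varepsilon$ be the least integer such that $\mathbb P(\|\hat c_0-c_0\|>\varepsilon)\le\frac12$ for every $M\ge M_\varepsilon$.

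**Corollary 4.4** (Sample complexity). *Under Assumption 4.1, let $D=\infty$, $f\not\equiv0$ and $\varepsilon>0$. Then $M_\varepsilon\sim\Gamma/\kappa_\varepsilon$, where $\kappa_\varepsilon$ is the unique solution of $\|v^\kappa(0,\cdot)-v^0(0,\cdot)\|=\varepsilon$.*

*Proof.* As a function of $\kappa$, this norm is convex, nondecreasing, unbounded and zero at zero. Hence $\kappa_\varepsilon$ exists and is unique. If $\kappa>\kappa_\varepsilon$, then $M=\lfloor\Gamma/\kappa\rfloor$ eventually fails, by Theorem 4.2. If $0<\kappa<\kappa_\varepsilon$ and some $M\ge\Gamma/\kappa$ failed infinitely often, a subsequence would have $\Gamma/M\to\kappa'\le\kappa$. This contradicts Theorem 4.2. ∎

### 4.3. Smaller sample sizes

The error need not be monotone in $M$, so the range $M\ll\Gamma$ requires a separate argument.

**Theorem 4.5** (Necessity). *Under Assumption 4.1, let $d\ge3$, $\rho\equiv1$, $D=\infty$, $f\not\equiv0$ and $M\ge K$, with fresh increments. If $\Gamma/M\to\infty$, then for some $\varepsilon>0$,*
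$$\liminf\ \mathbb P\Big(\max_{j<J}\|\hat c_j-c_j\|>\varepsilon\Big)>0.$$
*Consequently, if $v^0\ne f$, then $\max_{j<J}\|\hat c_j-c_j\|\to0$ in probability if and only if $M/(J^2K^{1-2/d})\to\infty$.*

The condition $v^0\neq f$ says that immediate exercise is not optimal everywhere. The proof is in Appendix A.5.

### 4.4. Comparison with least squares

**Theorem 4.6** (Accuracy of least squares). *Under Assumption 4.1, let $\|f\|_\infty<D\le\infty$ and $M\ge L^2K\log K$, with fresh increments. Then least squares on the same design satisfies $\max_{j<J}\|\hat c_j-c_j\|\to0$ in probability.*

The proof is in Appendix A.6. The threshold $\Gamma$ is therefore caused by the use of the exact Gram matrix, and not by a lack of information in the samples.

## 5. Computational cost

We count operations as in [4, Section 5], for the direct implementation of both methods. With an orthonormal basis, pseudo regression costs $\mathcal C_{\rm pseudo}\asymp JMK$. Least squares on a fixed design forms and factorizes its Gram matrix once, so it costs $\mathcal C_{\rm ls}\asymp(J+K)MK$ for $M\ge K$.

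**Proposition 5.1.** *In the setting of Theorem 4.5, let $v^0\ne f$ and $K\asymp J^\alpha$ with $0<\alpha<3d/(d+4)$. Run least squares with $M=\lceil L^2K\log K\rceil$. Run pseudo regression with any sample sizes $M\geq K$ for which it is consistent uniformly over the dates. Then least squares is consistent in the same sense, and $\mathcal C_{\rm pseudo}/\mathcal C_{\rm ls}$ grows at least like a positive power of $J$.*

*Proof.* By Theorems 4.5 and 4.6, the ratio eventually exceeds
$$\frac{J^3K^{-4/d}}{(J+K)\log K}.$$
The exponent $3-4\alpha/d-\max(1,\alpha)$ is positive. ∎

This does not contradict the cost analysis of [4], which keeps $J$ fixed.

## 6. Conclusions

With truncation and an invariant sampling measure, the horizon dependence in [4] can be improved from exponential to linear, and for a fixed design no further. In the Brownian model, the error at the critical sample size is an explicit interest rate, and no smooth positive sampling density removes it.

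We have not treated $d=1$, bases with $L^2>J$, or the Longstaff–Schwartz variant. Outside the setting of Theorem 4.5, our lower bound in the Brownian model is the one in Corollary 4.4, which says nothing about individual sample sizes $M\ll\Gamma$.

## Appendix A. Proofs

### A.1. Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Pythagoras' theorem, Jensen's inequality and the bound on $\mu_{j-1}P_j$ give
$$\|\hat c^K_{j-1}-c_{j-1}\|^2_{L^2(\mu_{j-1})}\le\inf_{a\in V}\|c_{j-1}-a\|^2_{L^2(\mu_{j-1})}+\mathcal R_+\|\bar c_j^K-c_j\|^2_{L^2(\mu_j)},$$
where the last term is absent for $j=J$. Truncation does not increase the left side. This proves the second bound.

For the first bound, scale to $D=1$. Let $[t]$ be the truncation of $t$ to $[-1,1]$, and put
$$N(t)=t^2-(|t|-1)^+\ \ge\ \max\big([t]^2,\tfrac34t^2\big).$$
Set $\alpha_j=\hat c_j-\hat c_j^K$ and $x_j^2=\mathbb E\,\mu_j(N(\alpha_j))$, which is finite because $0\le\bar v_{j+1}\le1$. Since $|\bar c_j-\bar c_j^K|\le|[\alpha_j]|$, it suffices to bound $x_j$. Expanding in an orthonormal basis gives $x_{J-1}^2\le K/M$.

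Fix $1\le j<J$, and write $\mu=\mu_{j-1}$ and $\nu=\mu P_j$. For $a,b\in V$ let
$$v^b=\max\big(f_j,\min(1,\hat c_j^K+b)\big),\qquad F_{a,b}=[a]\otimes v^b+(a-1)^+\otimes1 .$$
Then $a\otimes v^b\le F_{a,b}$ and $|v^b-v^0|\le|[b]|$. Moreover,
$$F_{a,b}-a\otimes v^0\le[a]\otimes(v^b-v^0)+(|a|-1)^+\otimes1.$$
For $(a,b)=(\alpha_{j-1},\alpha_j)$, equation (2.1) gives $\mu(a^2)=\widehat Q_j(a\otimes v^b)-Q_j(a\otimes v^0)$. Hence
$$\mu(N(a))\le\mu([a]^2)^{1/2}\nu([b]^2)^{1/2}+(\widehat Q_j-Q_j)(F_{a,b}).\tag{A.1}$$

We bound the last term with a quadratic offset, as in [14]. The value $F_{a,b}(x,y)$ is a $\sqrt2$-Lipschitz function of $(a(x),b(y))$. Symmetrize, replace the signs by standard Gaussians at the price of a factor $\sqrt{\pi/2}$, and apply the Sudakov–Fernique inequality [1, Theorem 2.2.3]. It states that of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. For $t>0$ and independent standard Gaussians $G_m,G_m'$, we obtain
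$$\begin{aligned}&\mathbb E\sup_{a,b}\big\{(\widehat Q_j-Q_j)(F_{a,b})-t\mu(a^2)-t\nu(b^2)\big\}\\&\quad\le\mathbb E\sup_{a,b}\Big\{\frac{2\sqrt\pi}M\sum_m\big(G_ma(U_j^m)+G_m'b(X_j^m)\big)-t\mu(a^2)-t\nu(b^2)\Big\}\le\frac{2\pi K}{tM}.\end{aligned}$$
The last step maximizes a quadratic in orthonormal coordinates.

Put $x=x_{j-1}$ and $y=\mathcal R_+^{1/2}x_j$. Take expectations in (A.1), use $t^2\le\frac43N(t)$, and optimize the offset. This yields
$$x^2\le xy+6\sqrt{K/M}\sqrt{x^2+y^2}.$$
If $x>y$, the last root is at most $\sqrt2\,x$. In either case $x\le y+9\sqrt{K/M}$, and iteration finishes the proof. ∎

*Proof of Proposition 3.2.* Let $X_j=X_0\in\{1,\dots,K\}$, let $\mu$ be uniform, and let $V$ contain all functions. Take $f_J=D/2$ and $f_j=0$ for $j<J$. With $w=K\hat\mu(\{x\})$ we have $\bar c_0(x)=\min(D,w^JD/2)$. Therefore
$$|\bar c_0(x)-c_0(x)|\ge\tfrac D4\min(1,J|w-1|).$$
If $M<K$, then $\mathbb P(w=0)\ge\frac14$. If $M\ge K$, then $\mathbb E(w-1)^2=(K-1)/M$ and $\mathbb E(w-1)^4\le4(K/M)^2$. The Paley–Zygmund inequality then gives $|w-1|\ge\frac12\sqrt{K/M}$ with probability bounded below. ∎

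### A.2. Notation and tools

From now on Assumption 4.1 holds, and estimates are meant for all sufficiently late terms of the sequence. Constants $c,C>0$ may depend on $d,f,\rho,\kappa$ and on the order of a moment. Constants $C_\delta$ may also depend on $\delta$.

Write $h=1/J$, $\zeta=\hat\mu-\mu$ and $\varphi_k(x)=e^{ik\cdot x}$. Let $\Pi$ be the Fourier truncation to $|k|\le L$, applied to functions or measures. Sums over $k$ run over $|k|\le L$. The transition operator $P$ has Fourier multiplier $p_k=e^{-h|k|^2/2}$, and in this range
$$p_k\ge\tfrac12,\qquad\tfrac14h|k|^2\le1-p_k\le\tfrac12h|k|^2.$$
The space $V$ is invariant under translation and differentiation, and $\|a\|_\infty^2\le K\|a\|^2$ on $V$. For a linear functional $r$ on $V$, extended complex linearly, put
$$\|r\|_*^2=\sum_k\frac{|r(\varphi_k)|^2}{1+|k|^2},\qquad\text{so that}\qquad r(a)^2\le\|r\|_*^2\big(\|a\|^2+\|\nabla a\|^2\big).$$

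Let $\operatorname{var}w=P(w^2)-(Pw)^2$. For smooth $w$,
$$h|\nabla Pw|^2\le\operatorname{var}w\le hP|\nabla w|^2.\tag{A.2}$$
The upper bound is the Gaussian Poincaré inequality. The lower bound is Bessel's inequality for the coordinates of the Gaussian increment, followed by integration by parts.

We use four further standard results.

- **Matrix Chernoff bound** [18, Theorem 1.1]. Suppose $\sup\phi^2\le B\,\nu(\phi^2)$ on an $n$-dimensional space of functions, and let $\hat\nu$ be the empirical measure of $M$ i.i.d. points from $\nu$. For $0<t\le1$, the bound $|(\hat\nu-\nu)(\phi^2)|\le t\,\nu(\phi^2)$ holds on the whole space, except with probability $2ne^{-t^2M/(3B)}$.
- **Noncommutative Khintchine inequality** [16]. For symmetric matrices $A_m$, independent signs $\epsilon_m$ and even $p$, one has $\mathbb E\operatorname{tr}(\sum\epsilon_mA_m)^p\le C_p\operatorname{tr}(\sum A_m^2)^{p/2}$.
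- **Rosenthal's inequality** [7, Chapter 1]. For independent centred $Y_m$ and $p\ge2$, one has $\mathbb E|\sum Y_m|^p\le C_p\big((\sum\mathbb EY_m^2)^{p/2}+\sum\mathbb E|Y_m|^p\big)$.
- **Decoupling** [7, Theorem 3.1.1]. For $p\ge1$, the $L^p$ norm of $\sum_{m\ne n}\phi(U^m,U^n)$ is at most an absolute constant times that of $\sum_{m\ne n}\phi(U^m,\tilde U^n)$, where $\tilde U$ is an independent copy of the design.

### A.3. Three lemmas

Let $q=\kappa/\rho$. The first lemma replaces $v^\kappa$ by smooth functions that nearly solve the obstacle problem.

**Lemma A.1.** *For each $\delta\in(0,1)$ there are a fixed space $V_\delta$ of trigonometric polynomials of bounded degree and deterministic $u_j,\ell_j\in V_\delta$, with $\ell_j\ge0$, such that:*

*(a) $u_j\ge f_j+\delta/2$ and $\|u_j-v^\kappa(jh,\cdot)\|_\infty\le2\delta$;*

*(b) $\|u_{j-1}-Pu_j-hqu_j-\ell_{j-1}\|_\infty\le Ch\delta$, and the left side vanishes if $\kappa=0$;*

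*(c) $\sum_j(\|\ell_{j-1}\|_\infty+\|u_j-u_{j-1}\|_\infty)\le C_\delta$;*

*(d) $u_{j-1}\ge Pf_j$ and $\sum_j\mu\big(\ell_{j-1}(u_{j-1}-Pf_j)\big)\le C\delta$.*

*Proof.* Define $y_J=f_J$ and $y_{j-1}=\max(f_{j-1},e^{hq}Py_j)$. Rounding stopping times up to the grid and using uniform continuity shows that $\max_j\|y_j-v^\kappa(jh,\cdot)\|_\infty\to0$. Translating the paths shows that the $y_j$, the $f_j$ and $q$ have a common modulus of continuity, independent of $J$.

The functions $\ell^0_{j-1}=y_{j-1}-e^{hq}Py_j$ are nonnegative and vanish where $y_{j-1}>f_{j-1}$. Since $\int\ell^0_{j-1}\le\int y_{j-1}-\int y_j$, we have $\sum_j\int\ell_j^0\le C$.

Choose a product of Fejér kernels $F$ against which the common modulus has integral at most $\delta/2$. Put
$$u_j=F*y_j+\delta,\qquad\ell_j=F*\ell_j^0.$$
Then $\delta/2\le u_j-y_j\le3\delta/2$, which gives (a). Next,
$$u_{j-1}-Pu_j-\ell_{j-1}=F*\big((e^{hq}-1)Py_j\big)=hq\,Pu_j+O(h\delta+h^2).$$
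Together with $\|Pu_j-u_j\|_\infty\le C_\delta h$, this gives (b). Equivalence of norms on $V_\delta$ and (b) give (c).

Finally, $\|Pf_j-f_{j-1}\|_\infty\le\delta/2$ for large $J$, so $0\le u_{j-1}-Pf_j\le y_{j-1}-f_{j-1}+2\delta$. Claim (d) follows from
$$\int\ell_j(y_j-f_j+2\delta)\le\int\ell_j^0(y_j-f_j+3\delta)=3\delta\int\ell_j^0.\qquad∎$$

The next two lemmas assume $\Gamma/M\to\kappa<\infty$. Put $g=\sum_k(1+|k|^2)^{-1}$. Then $\Gamma\asymp g/h^2$, and $g\to\infty$ because $d\ge2$. Using also $g\ge K/(1+L^2)$, we get
$$\frac gM\le Ch^2,\qquad\frac MK\ge cJ,\qquad K\le CJ^{d/2},\qquad\sum_k(1+|k|^2)^{-3/2}=o(g).\tag{A.3}$$
Let $\hat\nu_0=\hat\mu$, and for $j\ge1$ let $\hat\nu_j$ be the empirical measure of the $X_j^m$.

**Lemma A.2.** *(a) The moments of $\Lambda_j=\sup_{a\in V}\hat\nu_j(a^2)/\|a\|^2$ are bounded uniformly in $j$, and $\mathbb P(\Lambda_0\le C)\to1$.*

*(b) There is $\theta>0$ such that, with probability tending to one, for all $j$ and all $a,b\in V$,*
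$$\widehat Q_j\big((a\otimes1-1\otimes b)^2\big)\ge4\theta h\big(\|\nabla a\|^2+\|\nabla b\|^2\big).$$

*(c) There are random variables $\gamma_j\ge1$ with $\mathbb E\gamma_j\le C$ such that, for all $a\in V$,*
$$\hat\nu_j(a^2)\le(1+h\gamma_j)\mu(a^2)+\theta h\|\nabla a\|^2.$$

*Proof.* (a) We always have $\Lambda_j\le K$. By the Chernoff bound and (A.3), $\mathbb P(\Lambda_j>C)\le2Ke^{-cJ}$.

(b) Let $\phi(x,z)=a(x)-b(x+\sqrt h\,z)$ and $\mathcal E=\mathbb E\|\phi(\cdot,Z)\|^2$, with $Z$ standard normal. In terms of Fourier coefficients,
$$\mathcal E=\sum_k\big(|a_k-p_kb_k|^2+(1-p_k^2)|b_k|^2\big)\ge\sum_k(1-p_k)(|a_k|^2+|b_k|^2)\ge\frac h4\big(\|\nabla a\|^2+\|\nabla b\|^2\big).$$
Since $|e^{i\sqrt h\,k\cdot z}-p_k|\le\sqrt h\,|k|(1+|z|)$, we have $\|\phi(\cdot,z)\|^2\le8(1+|z|)^2\mathcal E$. So for a large constant $z_0$, the function $\phi^2\mathbf 1_{|z|\le z_0}$ has mean at least $c\,\mathcal E$ under the law of $(U,Z)$, and supremum at most $CK\mathcal E$. Apply the Chernoff bound to the functions $\phi\mathbf 1_{|z|\le z_0}$. The failure probability, summed over $j$, is at most $4JKe^{-cJ}\to0$.

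(c) We follow Rudelson's use of the Khintchine inequality [17]. Let $\nu_j=\mathbb E\hat\nu_j$, and for $\gamma\ge1$ put
$$S_\gamma=\sup_{a\in V}\frac{|(\hat\nu_j-\nu_j)(a^2)|}{\gamma\|a\|^2+\|\nabla a\|^2}.$$
This is the operator norm of $(\hat\nu_j-\nu_j)(\Psi\Psi^\top)$, where $\Psi$ lists the orthonormal real trigonometric basis functions, each divided by $(\gamma+|k|^2)^{1/2}$. We have $|\Psi|^2\le g$. If $A_m$ is $\Psi\Psi^\top$ at the $m$-th sample point, then
$$\sum_mA_m^2\preceq gM\Lambda_j\operatorname{diag}\big((\gamma+|k|^2)^{-1}\big).$$
For even $p\ge d+4$, symmetrization and the Khintchine inequality give
$$\mathbb ES_\gamma^p\le C(g/M)^{p/2}\,\mathbb E\Lambda_j^{p/2}\sum_k(\gamma+|k|^2)^{-p/2}\le Ch^p\gamma^{-2}.$$
The function $\gamma\mapsto S_\gamma$ is nonincreasing. Hence the least $\gamma^*\ge1$ with $S_{\gamma^*}\le\theta h$ satisfies $\mathbb P(\gamma^*>\gamma)\le C\gamma^{-2}$. Since $\nu_j\le(1+Ch)\mu$, we may take $\gamma_j=C\gamma^*$. ∎

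For $u\in V_\delta$, define the *corrector* $\chi[u]\in V$ by
$$(1+h-P)\chi[u]=\Pi(\rho^{-1}u\,\zeta).\tag{A.4}$$
It is linear in $u$, and its randomness comes only from the design. Set $z_j=u_j+\chi[u_j]$ and
$$r_j(a)=\widehat Q_j(a\otimes z_j)-\mu\big(a\,(Pu_j+hqu_j+\chi[u_j])\big).$$
The next lemma identifies the spurious rate $q$.

**Lemma A.3.** *For fixed $\delta$, the quantities $\epsilon=\sup_{u\in V_\delta}\|\chi[u]\|_\infty/\|u\|_\infty$ and $h^{-1}\sum_j\|r_j\|_*^2$ tend to zero in probability.*

*Proof.* Let $u\in V_\delta$ be deterministic with $\|u\|_\infty\le C$, and write $\chi=\chi[u]$. All estimates below are uniform in such $u$. Since $1+h-p_k\asymp h(1+|k|^2)$, the Fourier coefficients satisfy $\mathbb E|\chi_k|^2\le C/(Mh^2(1+|k|^2)^2)$. By (A.3),
$$\mathbb E\|\chi\|^2\to0,\qquad\mathbb E\|\nabla\chi\|^2\le C.\tag{A.5}$$

Next, $(1-\Delta)^{1/4}\chi(x)=\zeta(S(x-\cdot)u/\rho)$ for a kernel $S\in V$ with
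$$\|S\|^2\le Ch^{-2}\sum_k(1+|k|^2)^{-3/2}=o(M).$$
Apply the Sobolev embedding, then symmetrization and the scalar Khintchine inequality:
$$\mathbb E\|\chi\|_\infty^{4d}\le C\int\mathbb E|(1-\Delta)^{1/4}\chi|^{4d}\le C(\|S\|^2/M)^{2d}\,\mathbb E\Lambda_0^{2d}\to0.$$
Applying this to a basis of $V_\delta$ proves that $\epsilon\to0$ in probability.

Now take $u=u_j$ and $z=z_j$. By (A.4),
$$\mu(aP\chi)=(1+h)\mu(a\chi)-\zeta\big(\rho^{-1}u\,\Pi(\rho a)\big).$$
It follows that $r_j=T_1+\dots+T_5$, where
$$\begin{aligned}T_1(a)&=\widehat Q_j(a\otimes z)-\hat\mu(aPz),&T_2(a)&=h\mu(a\chi),\\T_3(a)&=\zeta\big(a(Pu-u)\big),&T_4(a)&=\zeta\big(\rho^{-1}u\,(1-\Pi)(\rho a)\big),\\T_5(a)&=\zeta(aP\chi)-h\kappa\int au.\end{aligned}$$
It suffices to prove $\mathbb E[\|T_i\|_*^2;\Lambda_0\le C]=o(h^2)$ for each $i$.

*Terms $T_1,T_2,T_3$.* Given the design, $T_1(\varphi_k)$ is centred with variance $M^{-1}\hat\mu(\operatorname{var}z)$. By (A.2) and the translation invariance of $V$, this is at most $hM^{-1}\Lambda_0\|\nabla z\|^2$. So $T_1$ contributes at most $C_\delta hg/M=O(h^3)$. The term $T_2$ contributes $o(h^2)$ by (A.5). The term $T_3$ contributes at most $C_\delta h^2g/M=O(h^4)$.

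*Term $T_4$.* We have $\mathbb E|T_4(\varphi_k)|^2\le CM^{-1}\|(1-\Pi)(\rho\varphi_k)\|^2$. The last norm is bounded, and it tends to zero uniformly for $|k|\le L-\sqrt L$. The remaining frequencies contribute $O(L^{d-5/2})=o(g)$ to the sum defining $g$. Hence $\mathbb E\|T_4\|_*^2=o(g/M)=o(h^2)$.

*Term $T_5$.* Let $R=\sum_kp_k(1+h-p_k)^{-1}\varphi_k$. Then $\|R\|^2=o(M)$. Since $h\Gamma=\sum_{k\ne0}p_k/(1-p_k)$,
$$|R(0)-h\Gamma|\le Ch^{-1}\sum_k(1+|k|^2)^{-2}=o(hM).$$
Thus $R(0)/M=h(\kappa+o(1))$. Now
$$\zeta(\varphi_kP\chi)=M^{-2}\sum_{m,n}\phi(U^m,U^n),$$
where $\phi$ is the kernel $\varphi_k(x)R(x-y)u(y)/\rho(y)$, centred under $\mu$ in each variable. By orthogonality, the part with $m\ne n$ has second moment at most $C\|R\|^2/M^2$. On the diagonal,
$$\phi(x,x)=R(0)\varphi_k(x)u(x)/\rho(x)+O(\|R\|).$$
Moreover $\hat\mu(\varphi_ku/\rho)$ has mean $\int\varphi_ku$ and variance $O(1/M)$. Therefore
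$$\mathbb E|T_5(\varphi_k)|^2\le C\frac{\|R\|^2}{M^2}+C\frac{h^2}M+o(h^2)\Big|\int\varphi_ku\Big|^2.$$
Summing with the weights $(1+|k|^2)^{-1}$ gives $o(h^2)$, by (A.3). ∎

### A.4. Proof of Theorem 4.2

Fix $\delta$ so small that $\|v^\kappa\|_\infty+3\delta\le D$. With probability tending to one, Lemma A.2(b) applies and $\|\chi[u_j]\|_\infty\le\delta/2$ for all $j$. We work on this event, where $f_j\le z_j\le D$.

For $j<J$ put
$$e_j=\hat c_j-z_j\in V,\qquad w_j=\bar v_j-z_j,\qquad E_j=\mu(e_j^2).$$
By (2.2), $w_j$ lies pointwise between $0$ and $e_j$. If a number $w$ lies between $0$ and $b$, then $w^2\le b^2-(b-w)^2$. Hence, for every real $a$,
$$2aw\le a^2+b^2-(b-w)^2-(a-w)^2\le a^2+b^2-\tfrac12(a-b)^2.\tag{A.6}$$

Let $1\le j<J$. Testing (2.1) with $e_{j-1}$ gives
$$E_{j-1}=\widehat Q_j(e_{j-1}\otimes w_j)+\big\{\widehat Q_j(e_{j-1}\otimes z_j)-\mu(e_{j-1}z_{j-1})\big\}.\tag{A.7}$$
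For the first term, (A.6) and Lemma A.2(b),(c) yield
$$2\widehat Q_j(e_{j-1}\otimes w_j)\le(1+h\gamma_0)E_{j-1}+(1+h\gamma_j)E_j-\theta h\|\nabla e_{j-1}\|^2.\tag{A.8}$$
By Lemma A.1(b), the term in braces is at most
$$r_j(e_{j-1})-\mu(\ell_{j-1}e_{j-1})+s_jE_{j-1}^{1/2},\qquad s_j=Ch\delta+\epsilon\|u_j-u_{j-1}\|_\infty.$$
Lemmas A.1(c) and A.3 give $\sum_js_j\le C\delta+o_{\mathbb P}(1)$.

To bound the middle term, test (2.1) with $\ell_{j-1}\ge0$ and use $\bar v_j\ge f_j$. This gives $-\mu(\ell_{j-1}e_{j-1})\le\beta_j$, where
$$\beta_j=\mu\big(\ell_{j-1}(u_{j-1}-Pf_j)\big)+C\epsilon\|\ell_{j-1}\|_\infty+\big|(\widehat Q_j-Q_j)(\ell_{j-1}\otimes f_j)\big|.$$
The last summand has expectation at most $C\|\ell_{j-1}\|_\infty M^{-1/2}$. So Lemma A.1(c),(d) gives $\sum_j\beta_j\le C\delta+o_{\mathbb P}(1)$.

Insert these bounds in (A.7), together with
$$2r_j(a)\le\theta h(\|a\|^2+\|\nabla a\|^2)+\frac{\|r_j\|_*^2}{\theta h},\qquad2E^{1/2}\le1+E.$$
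The gradient term is absorbed by (A.8), and we obtain
$$(1-Ch\gamma_0-s_j)E_{j-1}\le(1+h\gamma_j)E_j+s_j+2\beta_j+\frac{\|r_j\|_*^2}{\theta h}.$$
With probability tending to one, all the factors on the left are at least $\frac12$.

It remains to start the recursion. The mean of $\hat c_{J-1}$ is the $L^2(\mu)$-projection of $Pf_J$ onto $V$, which converges to $f(1,\cdot)$. Its mean square deviation is at most $CK/M\to0$. Hence $E_{J-1}\le C\delta^2+o_{\mathbb P}(1)$.

The discrete Gronwall inequality now gives
$$\max_{j<J}E_j\le\exp\Big(C\gamma_0+h\sum_j\gamma_j\Big)\big(C\delta+o_{\mathbb P}(1)\big).$$
The exponent does not depend on $\delta$ and has bounded expectation. Since $\|z_j-v^\kappa(jh,\cdot)\|_\infty\le3\delta$ and $\delta$ can be taken arbitrarily small, the theorem follows. ∎

### A.5. Proof of Theorem 4.5

We construct a nonnegative function $\phi\in V$ against which accurate iterates would have to grow without bound.

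*Step 1: scales.* Let $A\ge1$ be a constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on $A$. Put
$$\sigma=\sqrt{K/M},\quad\omega=\max(hL^2,A\sigma),\quad s=\sigma/\omega,\quad\eta=\omega(As)^{3/2},\quad t=\sqrt{s/A}.$$
Then $\sigma\le1$, $t\le1$ and $\eta\le\omega$. Since $(J\sigma/L)^2\asymp\Gamma/M\to\infty$ and $J\ge L^2$,
$$J\sigma s=\min\big((J\sigma/L)^2,J\sigma/A\big)\to\infty,\qquad Js/L\ge\min(J\sigma/L,L/A)\to\infty.\tag{A.9}$$
In this proof let $R=\sum_{k\ne0}R_k\varphi_k$, with $R_k=p_k/(1+\eta-p_k)$. We claim that
$$c\sigma s\le R(0)/M\le C\sigma s,\qquad\|R\|^2/M\le Ct^2.\tag{A.10}$$
The lower bound follows from $R_k\ge1/(3\omega)$. If $\omega=A\sigma$, then $\eta=\omega$, and both upper bounds follow from $R_k\le1/\omega$. If $\omega=hL^2$, use
$$R_k\le\frac4{h|k|^2},\qquad R_k^2\le C\eta^{-2/3}(h|k|^2)^{-4/3}.$$
As $d\ge3$, summation gives $R(0)\le CK/\omega$ and $\|R\|^2\le CK\eta^{-2/3}\omega^{-4/3}=CMs/A$.

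*Step 2: two correctors.* Define
$$\chi_1=R*\zeta,\qquad\chi_2=R*(\chi_1\zeta),\qquad\chi=\chi_1+\chi_2.$$
Let $\xi$ be the Fourier truncation of $\zeta$ to $|k|\le2L$, and write $|\cdot|_p$ for the norm of $L^p(\mathbb P\otimes dx)$. For each fixed $p\ge2$ we claim that
$$|\xi|_p\le C\sigma,\qquad|\chi_1|_p\le Ct,\qquad|\chi_2|_p\le Ct^2.\tag{A.11}$$
If $S$ has frequencies $|k|\le2L$, then $\|S\|_\infty^2\le CM\|S\|^2$, because $K\le M$. Hence
$$M^{1-p}\int|S|^p\le C(\|S\|^2/M)^{p/2}.\tag{A.12}$$
Rosenthal's inequality then bounds the $L^p(\mathbb P)$ norm of $S*\zeta(x)$ by $C\|S\|/\sqrt M$. This proves the first two claims.

Write $\chi_2(x)$ as a double sum over the design. Its diagonal part is $M^{-1}(R(0)R-R*R)*\zeta(x)$. This has $L^p$ norm at most $CtR(0)/M\le Ct^2$, because $R(0)\le\sqrt K\|R\|$. After decoupling, the off-diagonal part becomes
$$\frac1M\sum_m(\delta_{U^m}-\mu)\big(R(x-\cdot)\tilde\chi^m\big),\qquad\tilde\chi^m=\frac1M\sum_{n\ne m}R(\cdot-\tilde U^n).$$
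As above, each $\tilde\chi^m(y)$ has $L^p$ norm at most $Ct$. Apply Rosenthal's inequality conditionally on $\tilde U$, and then Minkowski's inequality. By (A.12), the $p$-th moment is at most
$$Ct^p\Big((\|R\|^2/M)^{p/2}+M^{1-p}\int|R|^p\Big)\le Ct^{2p}.$$
This proves (A.11).

*Step 3: positivity.* There is $F\in V$ with $F\ge0$, $\int F\le C$, and $a^4\le F*a^4$ for all $a\in V$. To see this, let $H(x)=\prod_iL(1+L|x_i|)^{-2}$ on $[-\pi,\pi]^d$. A product of de la Vallée Poussin kernels reproduces $V$ and is bounded in modulus by $CH$. Jensen's inequality gives $a^4\le CH*a^4$.

The Fejér kernel $F_n(y)=\sin^2(ny/2)/(n\sin^2(y/2))$ satisfies
$$F_n(y)+F_n(y+\pi/n)\ge\frac{4n}{(n|y|+\pi)^2}.$$
So we can take for $F$ a constant times the product of these sums over the coordinates, with $n=\lfloor L/\sqrt d\rfloor$.

Now put
$$\psi=F*\chi^4,\qquad\phi=1+\chi+\psi\in V.$$
Then $\phi\ge1+\chi+\chi^4\ge0$, and $|\psi|_p\le Ct^4$.

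*Step 4: the residual.* Let $r=P\Pi(\phi\hat\mu)-\phi$, so that $\hat\mu(\phi Pa)=\int(\phi+r)a$ for $a\in V$. The definitions of $\chi_1$ and $\chi_2$ give
$$r=\zeta(\chi_1)+\eta\chi+(P-1)\psi+P\Pi\big((\chi_2+\psi)\xi\big).$$
The constant $\zeta(\chi_1)=\sum_{k\ne0}R_k|\zeta(\varphi_k)|^2$ has mean $R(0)/M$ and $L^2$ norm at most $CR(0)/M$. The second and third terms have zero integral. By (A.10), (A.11) and Hölder's inequality,
$$\mathbb E\int r\ge c\sigma s-C\sigma t^2=(c-C/A)\sigma s,$$
$$|r|_2\le C(\sigma s+\eta t+\omega t^4+\sigma t^2)\le CA\sigma s.$$
Fix $A$ so large that $\mathbb E\int r\ge c\sigma s/2$. By translation invariance, $\mathbb Er(x)$ does not depend on $x$.

The function $\tilde c=h\sum_{j=1}^{J-1}c_j$ is bounded, and $\int\tilde c\to\iint v^0>0$. So $\int r\tilde c$ has mean at least $c\sigma s$ and $L^2$ norm at most $C\sigma s$. Also $\mathbb E\|\phi\|^2\le C$ and $\mathbb E\hat\mu(\phi^2)=\mathbb E\int\phi^2(1+\xi)\le C$. The Paley–Zygmund and Markov inequalities give constants $c_1,C_1>0$ and an event $\Omega_1$, determined by the design, with $\mathbb P(\Omega_1)\ge c_1$, on which
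$$\int r\tilde c\ge c_1\sigma s,\qquad\|r\|\le C_1\sigma s,\qquad\|\phi\|^2+\hat\mu(\phi^2)\le C_1.$$

*Step 5: growth.* Since $D=\infty$, we have $\bar v_j\ge\hat c_j$ for $1\le j<J$. Testing (2.1) with $\phi\ge0$ gives
$$\int\phi\,\hat c_{j-1}\ge\int\phi\,\hat c_j+\int r\,\hat c_j+n_j,\qquad n_j=\widehat Q_j(\phi\otimes\hat c_j)-\hat\mu(\phi P\hat c_j).\tag{A.13}$$
The increments are fresh, so $n_j$ is centred given the design and the batches with larger index. By (A.2), its conditional variance is at most $\sigma^2hL^2\hat\mu(\phi^2)\|\hat c_j\|^2$. Hence
$$N=\mathbf 1_{\Omega_1}\sum_{j=1}^{J-1}n_j\mathbf 1_{\{\|\hat c_j-c_j\|\le1\}}\qquad\text{satisfies}\qquad\mathbb EN^2\le C\sigma^2L^2.$$

Let $\varepsilon=\min(1,c_1/(2C_1))$. On the event $\Omega_1\cap\{\max_j\|\hat c_j-c_j\|\le\varepsilon\}$, summing (A.13) gives
$$C\ge\tfrac12c_1J\sigma s+N.$$
By (A.9) and Chebyshev's inequality, the probability of this tends to zero. This proves the first assertion.

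For the equivalence, sufficiency is Theorem 4.2 with $\kappa=0$. If $\Gamma/M\not\to0$, pass to a subsequence with $\Gamma/M\to\kappa\in(0,\infty]$. The case $\kappa=\infty$ has just been treated. If $\kappa<\infty$, take a point where $v^0>f$. From there the first entry time into $\{v^0=f\}$ is optimal and almost surely positive, so $v^\kappa>v^0$ at that point. Theorem 4.2 and continuity then exclude consistency. ∎

### A.6. Proof of Theorem 4.6

Since $M\ge L^2K\log K$, the Chernoff bound and polarization show that, with probability tending to one,
$$|\zeta(ab)|\le CL^{-1}\|a\|\,\|b\|\qquad\text{for all }a,b\in V.\tag{A.14}$$
Fix such a design. Then $\hat\mu(a^2)\asymp\|a\|^2$ on $V$, and the diagonal entries of the least squares projection matrix are at most $CK/M$.

Take $u_j,\ell_j$ from Lemma A.1 with $\kappa=0$, and with $\delta$ so small that $u_j\le D$. Put $e_j=\hat c_j-u_j$ and $w_j=\bar v_j-u_j$. Let $\mathbb E_j$ denote expectation over the $j$-th increments.

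The function $e_{j-1}$ is the least squares fit to the responses $\bar v_j(X_j^m)-u_{j-1}(U^m)$. These are conditionally independent, with means $(Pw_j-\ell_{j-1})(U^m)$. Hence
$$\mathbb E_j\hat\mu(e_{j-1}^2)\le\hat\mu\big((Pw_j-\ell_{j-1})^2\big)+\frac{CK}M\hat\mu(\operatorname{var}\bar v_j).$$
Use $w_j\ge f_j-u_j$, the bound $\operatorname{var}\bar v_j\le2\operatorname{var}w_j+C_\delta h$, and $K/M\to0$. This gives
$$\mathbb E_j\hat\mu(e_{j-1}^2)\le\hat\mu\big(P(w_j^2)-\tfrac12\operatorname{var}w_j\big)+\beta_j,\tag{A.15}$$
where now $\beta_j=2\hat\mu(\ell_{j-1}(u_{j-1}-Pf_j))+C_\delta hK/M\ge0$.

For $j=J$, the first term on the right of (A.15) is at most $4\delta^2$. For $j<J$, the function $w=w_j$ lies between $0$ and $e=e_j$. From $w^2\le e^2-(e-w)^2$ and $\operatorname{var}e\le2\operatorname{var}w+2P((e-w)^2)$ we get
$$P(w^2)-\tfrac12\operatorname{var}w\le P(e^2)-\tfrac14\operatorname{var}e.$$
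By (A.2), $\hat\mu(\operatorname{var}e)\ge ch\|\nabla e\|^2$. Moreover,
$$P(e^2)-e^2=\int_0^h\exp(s\Delta/2)\big(|\nabla e|^2+e\Delta e\big)\,ds.$$
Apply (A.14) to translates, and use $\mu P\le(1+Ch)\mu$ and $\|\Delta e\|\le L\|\nabla e\|$. We obtain
$$\hat\mu\big(P(e^2)-e^2\big)\le Ch\big(\|e\|^2+L^{-1}\|\nabla e\|^2+\|e\|\,\|\nabla e\|\big).$$
For large $L$ the gradient terms are absorbed by $\frac14\hat\mu(\operatorname{var}e)$, so (A.15) becomes
$$\mathbb E_j\hat\mu(e_{j-1}^2)\le(1+Ch)\hat\mu(e_j^2)+\beta_j.$$

The $\beta_j$ depend only on the design. The maximal inequality for nonnegative supermartingales, applied backward in $j$, therefore gives for $\lambda>0$
$$\mathbb P\Big(\max_{j<J}\hat\mu(e_j^2)>\lambda\ \Big|\ U^1,\dots,U^M\Big)\le\frac C\lambda\Big(\delta^2+\sum_j\beta_j\Big).$$
By Lemma A.1(d), $\mathbb E\sum_j\beta_j\le C\delta+o(1)$. Since $\|u_j-c_j\|_\infty\le3\delta$ eventually and $\delta$ can be taken arbitrarily small, the theorem follows. ∎
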